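# Efficient Encodability in ASP(𝒜𝒞): A Dichotomy for Finitely Generated Commutative Rings under LWE and LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds for Answer Set Programming with Algebraic Constraints (ASP(𝒜𝒞)) assume that the semirings in a program are efficiently encodable. We ask which semirings have this property. Assuming that Learning with Errors (LWE) and Learning Parity with Noise (LPN, over all prime fields) are hard, a finitely generated commutative ring has it exactly if its Krull dimension is at most one. Under LWE alone, provenance polynomials lack it, already for a single token. Some assumption is needed, as all these semirings are efficiently encodable if P = NP. Assuming Ring-LWE with subexponential modulus and low-noise Ring-LPN, we also determine the least exponent with which polynomial-time computable codes can grow in the size of a formula. It is two for $\mathbb N[x]$, and it is the Krull dimension for finitely generated commutative rings that have positive characteristic or dimension at most two.

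## 1 Introduction

ASP(𝒜𝒞), due to Eiter and Kiesel (2020a), lets the rules of an answer set program calculate in an arbitrary semiring. The cost of reasoning therefore depends on how semiring values are written down. Eiter and Kiesel control this cost by requiring an *efficient encoding*: the operations take polynomial time, and the code of a sum or product is at most a constant longer than the codes of its arguments together. They regard the requirement as mild and list number semirings, tropical semirings and integer matrices among the examples.

Notably, their list omits the provenance polynomials of Green et al. (2007), although provenance is their main application. The usual representation of polynomials violates the requirement, since the coefficients of $(1+x)^t$ occupy $\Theta(t^2)$ bits. This could be a defect of that representation. Formulas of size $t$ have only $2^{O(t)}$ values, and equality of these values is decidable in polynomial time. Thus neither counting nor the word problem excludes a better encoding.

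We show that there is an obstacle of a different kind: short codes would break standard cryptographic assumptions. Our main contributions are as follows.

- Every finitely generated commutative ring of Krull dimension at most one is efficiently encodable. If P = NP, this holds in every dimension (Section 3).
- Under LWE, no semiring that contains $\mathbb N[x]$ is efficiently encodable (Section 4).
- Under LWE and LPN, no finitely generated commutative ring of dimension two or more is efficiently encodable. This completes the classification of these rings (Section 5).
- Under ring variants of the two assumptions, the usual normal forms have the optimal growth exponent for $\mathbb N[x]$, and for those of the above rings that have positive characteristic or dimension at most two (Section 6).

The lower bounds hold for arbitrary codes. They do not assume that a code can be decoded or that coefficients can be read from it.

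## 2 Preliminaries

Rings are nonzero, $p$ denotes a prime, logarithms are binary, and intervals consist of integers. We first recall the notion under study.

**Definition 1 (Efficient Encoding; Eiter and Kiesel 2020a, 2020b).** Let $\mathcal R=(R,\oplus,\otimes,e_\oplus,e_\otimes)$ be a semiring, let $e:R\to\{0,1\}^*$ be injective, and write $\|r\|=|e(r)|$. Then $e$ is *efficient* if

- (E1) for some constant $c$, we have $\|r_1\odot r_2\|\le\|r_1\|+\|r_2\|+c$ for $\odot\in\{\oplus,\otimes\}$, and $\|{-r}\|,\|r^{-1}\|\le\|r\|+c$ if the respective operation is invertible;
- (E2) these operations are computable on codes in polynomial time;
- (E3) a strict total order on $R$ is decidable on codes in polynomial time.

The original definition uses numbers instead of bit strings, which only affects $c$. It also asks that $e$ be polynomially computable. We present elements by terms (see below), for which this follows from (E1) and (E2). ASP(𝒜𝒞) does not require the order to respect the operations, so our positive results use the lexicographic order of codes. Our negative results hold for every order.

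Let $\mathcal R$ be finitely generated (f.g.). We fix generators that include $e_\oplus$ and $e_\otimes$, and $-e_\otimes$ in the case of a ring. A *term* $\alpha$ is a weighted formula built from generators by $+$ and $*$. Its size $|\alpha|$ is the number of occurrences of generators, and its value is $[\![\alpha]\!]$.

**Definition 2 (Evaluable Encoding, Exponent).** An injective map $e:R\to\{0,1\}^*$ is *evaluable* if $\alpha\mapsto e([\![\alpha]\!])$ is computable in polynomial time. Its *length function* is
$$\ell_e(t)=\max\{\|[\![\alpha]\!]\| : |\alpha|\le t\},$$
and $e$ is *linear* if $\ell_e(t)=O(t)$. The *exponent* $\kappa(\mathcal R)$ is the infimum of all $a\ge0$ such that $\ell_e(t)=O(t^a)$ for some evaluable $e$.

These notions do not depend on the choice of generators. By induction on terms, an efficient encoding is evaluable and linear on every f.g. subsemiring.

**Example 1 (Horner Terms).** An integer in $[0,2^w)$ has a term of size $O(w)$, and a polynomial of degree less than $n$ with such coefficients has one of size $O(nw)$. For $y\in\{2,x\}$ and exponents $o_i\le L$, the sum $\sum_i y^{o_i}[\![\alpha_i]\!]$ has a term of size $O(L+\sum_i|\alpha_i|)$. We use these bounds throughout.

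We need three standard facts on the Krull dimension $\dim\mathcal R$ of f.g. commutative rings (see Eisenbud 1995).

- The dimension of such a domain is its transcendence degree over the prime field, plus one in characteristic zero.
- Such a ring of dimension zero is finite. In particular, multiplicative inverses in Definition 1 concern only finite rings.
- Every minimal prime ideal is the annihilator of an element.

For distributions indexed by a security parameter, $X\approx Y$ means that every family of polynomial-size circuits distinguishes them with negligible advantage. Let $\chi_k$ be the discrete Gaussian with parameter $3\sqrt k$, truncated to $[-k,k]$.

**Definition 3 (Assumptions).** Each of the following asserts that $(a,as+\nu)\approx(a,u)$ as $k\to\infty$, where $a$ and $u$ are uniform and all choices are independent.

- **LPN** (cf. Blum et al. 1993). For every $p$ and constant $\eta\in(0,1)$: $a\in\mathbb F_p^{k^2\times k}$, the vector $s$ is uniform, and each entry of $\nu$ is uniform with probability $\eta$ and zero otherwise.
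- **LWE** (Regev 2009, in the normal form of Applebaum et al. 2009). For every polynomially bounded power of two $q=q(k)$: $a\in\mathbb Z_q^{k^2\times k}$, and the entries of $s,\nu$ are drawn from $\chi_k$.
- **Ring-LWE** (cf. Lyubashevsky et al. 2010). For every $\delta\in(0,1)$ and powers of two $k$ and $q=q(k)$ with $\log q\le k^{1-\delta}$: $a\in\mathbb Z_q[z]/(z^k+1)$, and the coefficients of $s,\nu$ are drawn from $\chi_k$.
- **Ring-LPN** (cf. Boyle et al. 2020; Bombar et al. 2023). For every $p$ and $\delta\in(0,1)$: $a\in\mathbb F_p[z]/(z^k-1)$, and each of $s,\nu$ is a sum of $\lceil k^\delta\rceil$ monomials with uniform exponents and uniform coefficients in $\mathbb F_p$. Here $k$ ranges over some set $K$ that meets $[n,2n]$ for all large $n$, for instance the primes.

By a hybrid argument, each assumption extends to polynomially many independent pairs $(s,\nu)$ with the same $a$. In LWE and Ring-LWE we shift the entries of $s$ and $\nu$ to $[0,2k]$, which changes a sample by a known quantity. All hybrid arguments below have polynomially many steps and reductions of a common polynomial size, and they use dimensions $k$ polynomially related to the security parameter.

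## 3 Encodings

We start with what can be achieved without assumptions.

**Theorem 4 (Upper Bounds).** *Let $\mathcal R$ be a f.g. commutative ring of dimension $d$. Then (i) $\mathcal R$ has an evaluable encoding with $\ell_e(t)=O(t^d)$, and (ii) if $d\le1$, then $\mathcal R$ is efficiently encodable.*

*Proof (outline; complete in Appendix A.1).* The ring embeds into the product of a $\mathbb Q$-algebra of smaller dimension and a ring of positive characteristic. Gröbner normal forms in both factors give (i). For $d=1$, their length is linear in a subadditive height, and padding gives (ii). ∎

An unconditional converse of (ii) would separate P from NP.

**Proposition 5 (Need for Assumptions).** *If P = NP, then all f.g. commutative rings and all semirings $\mathbb N[x_1,\dots,x_d]$ are efficiently encodable.*

*Proof.* Finite rings are trivial. Otherwise, write terms in prefix notation with symbols of fixed width, and let $e(r)$ be the lexicographically first among the shortest terms with value $r$. Then (E1) holds. By Theorem 4(i), equality of values of terms is in P. Hence prefix search with an NP oracle computes $e([\![\alpha]\!])$ from $\alpha$, which gives (E2). ∎

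## 4 Provenance

Our lower bounds come from small terms whose values look like random polynomials. A random term $\alpha$ *mimics* a distribution $U$ if every family of polynomial-size circuits distinguishes the coefficient lists of $[\![\alpha]\!]$ and $U$ with advantage $o(1)$. All terms and lists considered have polynomial size in the security parameter.

**Lemma 6 (Compression).** *Let $e$ be an evaluable encoding of $\mathbb N[x]$ or $\mathbb F_p[x_1,\dots,x_d]$. Suppose that $\alpha$ mimics the uniform distribution $U$ on a set of at least $2^N$ polynomials, and that $|\alpha|\le t$ with probability $1-o(1)$. Then $\ell_e(t)\ge N-2$ for all large security parameters.*

*Proof.* Given the coefficients of $f$, write down a Horner term for $f$, compute $e(f)$, and accept if $\|f\|\le N-3$. As $e$ is injective, this test accepts $U$ with probability less than $1/4$. Whenever $\ell_e(t)\le N-3$, it accepts $[\![\alpha]\!]$ with probability $1-o(1)$. So this happens only finitely often. ∎

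Terms over $\mathbb N[x]$ cannot reduce modulo $q$, so we hide the quotient instead. If $0\le y<Cq$ and $\rho$ is uniform in $[0,2^b)$, then
$$y+q\rho\ \text{ has statistical distance at most } C2^{-b}\text{ from }\ (y\bmod q)+q\rho. \tag{1}$$
Indeed, the two differ by a shift of $\rho$ by less than $C$.

**Theorem 7 (Provenance).** *Assume LWE. Then $\mathbb N[x]$ has no linear evaluable encoding. Hence no semiring containing $\mathbb N[x]$ is efficiently encodable.*

*Proof.* Fix an integer $c\ge1$ and put
$$n=k^2,\quad b=\lceil7\log k\rceil,\quad w=cb,\quad q=2^w,\quad \beta=2^{w+b}.$$
Then $q$ is polynomial in $k$. Choose $A\in[0,q)^{n\times k}$ and $D\in[0,2^b)^{n\times n}$ uniformly. Let the columns of $S\in[0,2k]^{k\times n}$ and $E\in[0,2k]^{n\times n}$ be independent LWE secrets and noise vectors. Over the integers, define
$$Y=AS+E+qD,\qquad f=\sum_{0\le i,j<n}Y_{ij}\,\beta^ix^j .$$

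The entries of $AS+E$ are below $3k^2q$. By (1), $Y$ is within distance $3k^2n^22^{-b}\le3/k$ of $((AS+E)\bmod q)+qD$. By LWE, the latter matrix is indistinguishable from a uniform element of $[0,\beta)^{n\times n}$. Thus a term for $f$ mimics a uniform polynomial of degree less than $n$ with coefficients below $\beta^n$. There are $2^N$ such polynomials, for $N=n^2(w+b)$.

Let $E_i(x)=\sum_jE_{ij}x^j$ and $D_i(x)=\sum_jD_{ij}x^j$. Then
$$f=\sum_{l=1}^{k}\Big(\sum_iA_{il}\beta^i\Big)\Big(\sum_jS_{lj}x^j\Big)+\sum_i\beta^i\big(E_i(x)+qD_i(x)\big).$$
By Example 1, this gives a term of size
$$t=O\big(kn(w+b)+n^2b\big)=O\big(N(1/k+1/c)\big),$$
where the implied constants do not depend on $c$. If $e$ were linear, then $\ell_e(t)\le N/2$ for a sufficiently large $c$ and all large $k$. This contradicts Lemma 6. ∎

## 5 Classification

The second basic obstacle occurs in positive characteristic.

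**Lemma 8 (Two Variables).** *Assume LPN. Then $\mathbb F_p[x,y]$ has no linear evaluable encoding.*

*Proof.* Fix an integer $g\ge2$, and put $\eta=g^{-2}$ and $n=k^2$. Let $Y=AS+E\in\mathbb F_p^{n\times n}$ consist of $n$ LPN samples with the same matrix $A$. By LPN, $f=\sum_{i,j<n}Y_{ij}x^iy^j$ is indistinguishable from a uniform element of a set of $p^{n^2}$ polynomials.

The contribution of $AS$ to $f$ is a sum of $k$ products of univariate polynomials, so it has a term of size $O(kn)$. Write the contribution of $E$ as
$$\sum_{u<\lceil n/g\rceil}y^{ug}\sum_{i<n}x^iE_{u,i}(y),\qquad\deg E_{u,i}<g.$$
Horner's rule costs $O(n)$ for the outer sum and $O(n)$ for each inner sum. Each nonzero entry of $E$ costs a further $O(g)$. With probability $1-o(1)$ there are at most $2n^2/g^2$ such entries. Then $f$ has a term of size $O(kn+n^2/g)$, with a constant independent of $g$. For large $g$, a linear encoding contradicts Lemma 6 with $N=n^2$. ∎

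A ring of dimension two, such as $\mathbb Z_4[x,y]$, need not contain either obstacle as a subsemiring. It is also unclear whether encodings pass to quotients. We therefore transfer them along an annihilator.

**Lemma 9 (Transfer).** *Let $\mathcal R$ be a f.g. commutative ring of dimension $d\ge1$ with an evaluable encoding $e$. Then $\mathbb N[x_1,\dots,x_{d-1}]$ or some $\mathbb F_p[x_1,\dots,x_d]$ has an evaluable encoding $e'$ with $\ell_{e'}(t)\le\ell_e(O(t))$. If $\mathcal R$ has positive characteristic, the second alternative holds.*

*Proof.* Choose a minimal prime $P$ with $\dim\mathcal R/P=d$. If $\mathcal R/P$ has characteristic zero, choose $\theta_1,\dots,\theta_{d-1}\in R$ that are algebraically independent modulo $P$, and put $e'(f)=e(f(\vec\theta))$.

Otherwise $\mathcal R/P$ has characteristic $p$, and there are $d$ such elements. Choose $\zeta\in R$ with annihilator $P$. For $F\in\mathbb Z[x_1,\dots,x_d]$,
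$$\zeta F(\vec\theta)=0\iff F(\vec\theta)\in P\iff F\equiv0\pmod p.$$
Thus $e'(F\bmod p)=e(\zeta F(\vec\theta))$ is well defined and injective. In both cases, substituting fixed terms for the $\theta_i$ and $\zeta$ increases sizes by a constant factor. ∎

**Theorem 10 (Dichotomy).** *Assume LWE and LPN. For a f.g. commutative ring $\mathcal R$, the following are equivalent: (i) $\mathcal R$ is efficiently encodable; (ii) $\mathcal R$ has a linear evaluable encoding; (iii) $\dim\mathcal R\le1$.*

*Proof.* We noted (i) ⇒ (ii) in Section 2, and (iii) ⇒ (i) is Theorem 4. If (ii) holds and $\dim\mathcal R\ge2$, then Lemma 9 and restriction give a linear evaluable encoding of $\mathbb N[x]$ or of some $\mathbb F_p[x,y]$. This contradicts Theorem 7 or Lemma 8. ∎

**Example 2.** The decimal fractions $\mathbb Z[1/10]$, the dual numbers $\mathbb Z[x]/(x^2)$ and the ring $\mathbb F_2[x,y]/(y^2+y+x^3)$ are efficiently encodable. Under LWE, the ring $\mathbb Z[\theta]$ generated by a real weight $\theta$ is efficiently encodable exactly if $\theta$ is algebraic.

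## 6 Code Length

So far, a slight relaxation of (E1) might still admit all polynomial semirings. Under the ring assumptions, the gap is as large as Theorem 4 permits in the following cases.

**Theorem 11 (Exponent of Provenance).** *Assume Ring-LWE. Then $\kappa(\mathbb N[x])=2$.*

*Proof (outline; complete in Appendix A.2).* An unreduced product $as+\nu$ exposes its quotients by $q$ and by $x^k+1$. We hide the first by (1), and the second by smaller pseudorandom polynomials. Both these masks and $a$ are generated recursively. For every $\varepsilon>0$, this gives terms of size $n^{1+\varepsilon}$ that mimic $n^{2-\varepsilon}$ random bits. ∎

**Theorem 12 (Exponent over Finite Fields).** *Assume Ring-LPN. Then $\kappa(\mathbb F_p[x_1,\dots,x_d])=d$ for all $p$ and $d\ge1$.*

*Proof (outline; complete in Appendix A.3).* We partition the exponents in $[0,n)^d$ into cells and write part of a Ring-LPN sample into each cell. This creates unwanted coefficients around the cell. The partition is chosen such that they fall into earlier cells, which already look uniform. For every $\varepsilon>0$, this gives terms of size $n^{1+\varepsilon}$ that mimic $n^d$ random coefficients. ∎

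**Corollary 13 (Exponent and Dimension).** *Let $\mathcal R$ be a f.g. commutative ring. Then $\kappa(\mathcal R)=\dim\mathcal R$ holds*

1. *unconditionally, if $\dim\mathcal R\le1$;*
2. *under Ring-LPN, if $\mathcal R$ has positive characteristic;*
3. *under Ring-LPN and Ring-LWE, if $\dim\mathcal R=2$.*

*Moreover, under Ring-LPN no injective encoding of $\mathbb F_p[x_1,x_2,\dots]$ allows terms to be evaluated in polynomial time.*

*Proof.* Theorem 4 gives the upper bounds and settles dimension zero. For the lower bounds, apply Lemma 9. In dimension one it suffices that terms of size $t$ over $\mathbb N$ or $\mathbb F_p[x]$ have $2^{\Omega(t)}$ values. The other cases follow from Theorems 11 and 12. Finally, evaluation in time $O(t^a)$ on inputs of length $t$ would give $\kappa(\mathbb F_p[x_1,\dots,x_d])\le a$ for every $d$. ∎

## 7 Related Work & Conclusion

We compare our results with the closest earlier work and record the ideas that we borrow.

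- *Encoded semirings.* Eiter and Kiesel (2021, 2023) later used a more permissive growth condition, to which Theorem 10 does not refer. They also proved conditional negative results for polynomial semirings. Those concern infinitely many variables and encodings from which coefficients can be extracted. Theorems 7 and 11 need one variable and no access to coefficients, and Section 6 presupposes no growth condition.
- *Canonical forms.* An evaluable encoding is a polynomial-time complete invariant for equality of terms, in the sense of Blass and Gurevich (1984) and Fortnow and Grochow (2011). Proposition 5 is the usual least-representative argument from that setting.
- *Compression and pseudorandomness.* The principle of Lemma 6 is classical (Goldberg and Sipser 1991; Razborov and Rudich 1997). Pseudorandom polynomials were proposed as a barrier to algebraic lower bounds by Aaronson and Drucker (2008), and studied by Forbes et al. (2017) and Grochow et al. (2017). Our application needs formulas that pay for every bit of a constant and, over $\mathbb N$, use no subtraction.
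- *Noisy linear algebra.* The pseudorandomness of a low-rank plus a sparse matrix goes back to Alekhnovich (2003). Braverman and Newman (2025) and Vaikuntanathan and Zamir (2025) apply it recursively to obtain pseudorandom matrices with fast multiplication. Our recursive generation of $a$ follows that idea. Packing LWE data into large integers occurs in Brakerski et al. (2013) and Cheon and Stehlé (2015), and (1) is standard noise flooding.

**Summary & Outlook.** Under LWE and LPN, efficient encodability of a f.g. commutative ring is determined by its Krull dimension, and provenance polynomials are excluded. This does not make ground constraints over $\mathbb N[x]$ hard to evaluate, since dense arithmetic takes polynomial time. It shows that a complexity theory covering provenance has to allow superlinear codes, and under Ring-LWE essentially quadratic ones.

We have not determined the exponent for all rings of characteristic zero and dimension at least three. For instance, under Ring-LWE we only obtain $2\le\kappa(\mathbb N[x,y])\le3$. Idempotent provenance semirings such as $\mathbb B[x,y]$ also remain to be classified.

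## Appendix A  Complete Proofs

### A.1 Proof of Theorem 4

For $d=0$ the ring is finite, so let $d\ge1$. Write $\mathcal R=\mathbb Z[x_1,\dots,x_k]/I$ and order monomials degree-lexicographically.

The additive torsion ideal $T$ is finitely generated, so $mT=0$ for some $m\ge1$. If $mr\in T$, then $r\in T$ and thus $mr=0$. Hence $T\cap m\mathcal R=0$, and $\mathcal R$ embeds into $\mathcal R_0\times\mathcal R_m$, where $\mathcal R_0=\mathcal R\otimes\mathbb Q$ and $\mathcal R_m=\mathcal R/m\mathcal R$. We omit a factor if it is zero. We have $\dim\mathcal R_0\le d-1$ and $\dim\mathcal R_m\le d$.

*The factor $\mathcal R_m$.* The ideal $J=I+(m)$ has a strong Gröbner basis: a finite subset such that the leading term of each nonzero element of $J$, including its coefficient, is divisible by that of a basis element (Adams and Loustaunau 1994, Chapter 4). For a monomial $\mu$, let $c_\mu\in[1,m]$ be the least positive leading coefficient of an element of $J$ with leading monomial $\mu$.

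Each class has a unique representative $\sum a_\mu\mu$ with $0\le a_\mu<c_\mu$. We find it by treating the monomials in decreasing order, keeping all coefficients reduced modulo $m$. This does not increase the degree, and it takes polynomial time as $k$ is fixed. Let $h_m(r)$ be the degree of the representative, with $h_m(0)=0$. It is the least degree in the class, so
$$h_m(r_1\odot r_2)\le h_m(r_1)+h_m(r_2),\qquad h_m(-r)=h_m(r).$$
We encode $r$ by $h=h_m(r)$ in unary, followed by all $a_\mu$ with $\deg\mu\le h$ and $c_\mu>1$.

The number of these digits is at most the logarithm of the number of classes of degree at most $h$. To bound it, we may assume by the Chinese remainder theorem that $m$ is a power of $p$. By Noether normalisation, $\mathcal R_m/(p)$ is a finite module over a subring generated by at most $d$ elements. Lift these to $\vec\theta$. As $p$ is nilpotent, $\mathcal R_m$ is also a finite $\mathbb Z[\vec\theta]$-module, say with generators $b_1=1,b_2,\dots,b_g$.

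Fix an expression of each $x_ib_j$ in these generators. By induction, every class of degree at most $h$ has the form $\sum_jf_j(\vec\theta)b_j$, where $\deg f_j=O(h)$ and the coefficients lie in $[0,m)$. Hence the code has length $O((h+1)^d)$.

*The factor $\mathcal R_0$.* Fix a Gröbner basis over $\mathbb Q$. By the degree of the affine Hilbert polynomial, there are $O(t^{d-1})$ irreducible monomials of degree at most $t$. A term of size $t$ expands to an integer polynomial of degree at most $t$ whose coefficients have absolute sum at most $2^t$.

Give $x_i$ the weight $L^k+L^{k-i}$, where $L$ exceeds all degrees in the basis. Then each leading monomial is strictly heavier than the other monomials of its basis element. Rewriting all reducible monomials once therefore lowers the largest weight of a reducible monomial, and $O(t)$ such rounds produce the normal form. Each round multiplies the common denominator and the absolute sum by at most a constant. Thus every coefficient has $O(t)$ bits.

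Listing the coefficients of the irreducible monomials, up to the last nonzero one, takes $O(t^d)$ bits. Together with the code for $\mathcal R_m$, this proves (i).

*Dimension one.* Now $\mathcal R_0$ is finite-dimensional over $\mathbb Q$. After scaling, it has a basis with integer structure constants. Write the coordinate vector of $r$ in lowest terms as $(v_1,\dots,v_n)/v_0$ with $v_0>0$, and let $h_0(r)=\lceil\log\max_{0\le i\le n}|v_i|\rceil$. The formulas for sums and products of fractions give
$$h_0(r_1\odot r_2)\le h_0(r_1)+h_0(r_2)+O(1),\qquad h_0(-r)=h_0(r).$$

Put $h=h_0+h_m$. For a suitable constant $C$, the $v_i$ and the code for $\mathcal R_m$ together occupy fewer than $C(h(r)+1)$ bits. Pad them with $10\cdots0$ to exactly this length. The inequalities for $h_0$ and $h_m$ give (E1). Both normal forms can be read from the code in polynomial time, which gives (E2). ∎

### A.2 Proof of Theorem 11

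The upper bound follows from Theorem 4 for $\mathbb Z[x]$. For the lower bound, fix an integer $c\ge1$. Let the security parameter $\lambda$ be a power of two, and put $h=c\log\lambda$. For $0\le i\le h$, let
$$n_i=2^i\lambda^2,\qquad W_i=(2^i-1)\lambda,\qquad q_i=2^{2W_i}.$$
An *$i$-block* is a polynomial of degree less than $n_i$ with coefficients in $[0,2^{W_i})$. The only $0$-block is $0$.

We have $\lambda^2\le n_i\le\lambda^{c+2}$, and for large $\lambda$ also $\log q_i<2n_i/\lambda\le n_i^{1-1/(c+3)}$. Hence Ring-LWE applies in dimension $n_i$ with modulus $q_i$. For $q_0=1$ it is trivial.

*One step.* For $i<h$ and $i$-blocks $A,A',M,M'$, define
$$a=A+2^{W_i}A',\qquad \Phi_i=as+\nu+(x^{n_i}+1)(M+2^{W_i}M')+q_i\rho .$$
Here $s,\nu$ are a Ring-LWE secret and noise with coefficients in $[0,2n_i]$, and $\rho$ has $2n_i$ uniform coefficients in $[0,2^\lambda)$.

**Claim.** Suppose that all input blocks are uniform. Then polynomially many copies of $\Phi_i$ that share $A,A'$ and are otherwise independent are indistinguishable from independent uniform $(i+1)$-blocks.

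To see this, let $y=\Phi_i-q_i\rho$. Its coefficients are below $5n_i^2q_i$. By (1), we may replace $y$ by $y\bmod q_i$ at negligible statistical cost.

Modulo $q_i$, write $as+\nu=b+(x^{n_i}+1)g$ with $\deg b,\deg g<n_i$. The polynomial $M+2^{W_i}M'$ is uniform modulo $q_i$ and independent of $b$ and $g$. Thus $y\bmod q_i$ is distributed as $b+(x^{n_i}+1)g'$ modulo $q_i$, for a fresh uniform $g'$.

The polynomials $b$ of the different copies are Ring-LWE samples with a common uniform $a$, so we may replace them by uniform ones. Then $y\bmod q_i$ has $2n_i$ independent uniform coefficients. Adding $q_i\rho$ yields a uniform $(i+1)$-block, since $W_{i+1}=2W_i+\lambda$. This proves the claim.

*Trees.* A *$j$-tree* is a complete binary tree whose root computes $\Phi_{j-1}$. The children of a node that computes $\Phi_i$ compute $\Phi_{i-1}$ and supply its $M,M'$. For $i=0$ we use $M=M'=0$. All nodes that compute $\Phi_i$ share one polynomial $a_i=A_i+2^{W_i}A_i'$.

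Suppose that the $A_i,A_i'$ are independent and uniform. Applying the claim for $i=0,1,\dots,j-1$ shows that the value of the root is indistinguishable from a uniform $j$-block. The same holds jointly for several trees that share the $a_i$.

Unfolding the definition, the value of the root is
$$\sum_{i<j}\ \prod_{i<l<j}(x^{n_l}+1)\cdot\Big(a_i\sum_v2^{o_v}s_v+\sum_v2^{o_v}(\nu_v+q_i\rho_v)\Big). \tag{2}$$
Here $v$ ranges over the $2^{j-1-i}$ nodes that compute $\Phi_i$, and $o_v\le n_j$ is a subset sum of $W_{i+1},\dots,W_{j-1}$. The product has a term of size $O(n_j)$. Each $s_v$ and each $\nu_v+q_i\rho_v$ has one of size $O(n_i\lambda)$. By Example 1, the $i$-th summand has size $O(n_j\lambda)$, apart from its single occurrence of $a_i$.

*Recursion.* We construct terms $\alpha_j$ that mimic uniform $j$-blocks. For $j\le2$, take the Horner term of a uniform block.

For $j\ge3$, we have $n_j=4n_{j-2}$ and $W_j=4W_{j-2}+3\lambda$. Take sixteen $(j-2)$-trees that share $a_0,\dots,a_{j-3}$. Multiply them by $x^{un_{j-2}}2^{u'W_{j-2}}$ for $0\le u,u'<4$, and add the results. Fill the top $3\lambda$ bits of all $n_j$ coefficients uniformly, at cost $O(n_j\lambda)$. Using (2), collect the summands so that each $a_i$ occurs once. Finally, substitute independent copies of $\alpha_i$ for $A_i$ and $A_i'$.

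For an absolute constant $C$, the maximal size $G(j)$ of $\alpha_j$ satisfies
$$G(j)\le Ch\lambda n_j+2\sum_{i\le j-3}G(i).$$
As $\sum_{i\le j-3}n_i<n_j/4$, induction gives $G(j)\le2Ch\lambda n_j$.

In particular, $\alpha_h$ involves polynomially many recursive calls. We replace their values by uniform blocks, starting with the innermost calls. When a call is reached, its $A_i,A_i'$ are already uniform and are used nowhere else, so the argument for trees applies. Hence $\alpha_h$ mimics a uniform $h$-block.

Its size is $O(\lambda^{c+3}\log\lambda)$, whereas an $h$-block has $n_hW_h\ge\lambda^{2c+3}/2$ bits. Lemma 6 gives $\kappa(\mathbb N[x])\ge(2c+3)/(c+3)$, and $c$ was arbitrary. ∎

### A.3 Proof of Theorem 12

The upper bound is Theorem 4. For the lower bound, fix an integer $c\ge1$. For $h\to\infty$, put
$$r=2^h,\qquad m=r^h,\qquad n=m^c.$$
The security parameter is $m$, and $r^{O(1)}=m^{o(1)}$. Constants may depend on $p,c,d$. We write $x^v$ for the monomial with exponent vector $v$. A polynomial is *uniform on* a finite set $B\subset\mathbb N^d$ if its coefficients are independent and uniform on $B$ and zero elsewhere.

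*Cells.* We partition an interval of length $r^j\le n$ into an ordered list of intervals $I$, each with a *scale* $\mu$ and a *hull* $I^+$.

- For $j=0$, the list consists of the single point. It has scale $1$ and is its own hull.
- For $j>0$, first list the recursive partitions of the two end intervals of length $r^{j-1}$. Then append the remaining middle interval, with scale $r^{j-1}$ and the whole interval as its hull.

The list has $2^{j+1}-1<2r^c$ members.

For a box whose sides are such intervals, the *cells* are the products $B=\prod_iI_i$, in lexicographic order. Let $\mu_i$ be the scale of $I_i$, and put $B^+=\prod_iI_i^+$ and $T_B=\prod_i[0,\mu_i)$. Checking each coordinate shows that

- (a) $B^+\setminus B$ is covered by earlier cells;
- (b) every translate of $T_B$ that meets $B$ lies in $B^+$;
- (c) the $i$-th side of $B^+$ has length at most $r\mu_i$.

*Filling a cell.* We define a random polynomial $F_B$. Let $V=\prod_ir\mu_i$. If $V\le m$, let $F_B$ be uniform on $B$. It then has at most $m$ monomials.

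Otherwise use Ring-LPN with $\delta=1/(cd+1)$ and some $k\in K\cap[V,2V]$. For large $h$ we have $m<k\le2r^dn^d\le m^{cd+1}$, so $s$ and $\nu$ have at most $m$ nonzero coefficients. Define the homomorphism
$$\varphi:\mathbb Z^d\to\mathbb Z_k,\qquad \varphi(v)=\sum_iv_i\prod_{l<i}r\mu_l .$$
It is injective on each translate of $\prod_i[0,r\mu_i)$, and hence on $B^+$ by (c). Doubling the last side of $\prod_i[0,r\mu_i)$ gives a box that $\varphi$ maps onto $\mathbb Z_k$. This box is a disjoint union of $2r^d$ translates $o_u+T_B$.

Choose independent polynomials $A_u=\sum_\tau A_{u,\tau}x^\tau$, uniform on $T_B$, which we call the *tiles* of $B$. Then
$$a=\sum_u\sum_{\tau\in T_B}A_{u,\tau}z^{\varphi(o_u+\tau)}$$
is uniform in $\mathbb F_p[z]/(z^k-1)$. Define
$$S_u=\sum_{v:\,(v+T_B)\cap B\ne\emptyset}s_{\varphi(v-o_u)}x^v,\qquad F_B=\sum_uA_uS_u+\sum_{v\in B}\nu_{\varphi(v)}x^v .$$
By (b), the exponents of $S_u$ and $F_B$ lie in $B^+$. As $\varphi$ is injective there, each $S_u$ and the last sum have at most $m$ monomials. For $w\in B$, the coefficient of $x^w$ in $F_B$ is
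$$\sum_{u,\tau}A_{u,\tau}\,s_{\varphi(w-\tau-o_u)}+\nu_{\varphi(w)}=(as+\nu)_{\varphi(w)}. \tag{3}$$
Thus the coefficients on $B$ are distinct coordinates of a Ring-LPN sample.

*Recursion.* A box $\prod_i[0,r^{j_i})$ has *level* $l$ if all its sides have length at most $m^l$. By induction on $l\le c$, we construct for each such box $Q$ a term whose value is indistinguishable from uniform on $Q$. For $l=0$, take a uniform constant.

For $l>0$, cut $Q$ into at most $m^d$ translates $g+Q'$, where the sides of $Q'$ have lengths $\min(r^{j_i},m^{l-1})$. Partition $Q'$ into cells $B_1,\dots,B_L$. For each cell $B$, choose one family of tiles. For each $g$, let $F_{g,B}$ be a copy of $F_B$ that uses these tiles and otherwise fresh randomness. Put
$$F=\sum_B\sum_gx^gF_{g,B}.$$
Collect the summands so that each tile occurs once. Since $T_B$ has level $l-1$, we can replace the tiles by independent, recursively constructed terms.

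*Indistinguishability.* By induction, we may treat the tiles as uniform. Let $U_j$ be a fresh polynomial that is uniform on the union of the sets $g+B_i$ with $i\le j$, and put
$$H_j=U_j+\sum_{i>j}\sum_gx^gF_{g,B_i}.$$
Then $H_0=F$, and $H_L$ is uniform on $Q$.

By (a), the exponents of $x^gF_{g,B_j}$ outside $g+B_j$ lie in the set on which $U_{j-1}$ is uniform. Deleting the corresponding monomials therefore leaves the distribution of $H_{j-1}$ unchanged. The remaining coefficients are uniform if $V\le m$. Otherwise they are jointly indistinguishable from uniform, by (3) and Ring-LPN with a common $a$. Later cells use independent randomness. Hence $H_{j-1}\approx H_j$.

*Size.* There are at most $(2r^c)^d\cdot2r^d=r^{O(1)}$ tiles. Apart from these, $F$ involves $r^{O(1)}m^{d+1}$ monomials, each with a term of size $O(n)$. So the maximal size at level $l$ satisfies
$$G(l)\le r^{O(1)}\big(G(l-1)+m^{d+1}n\big),\qquad G(0)=O(1).$$
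As $c$ is constant, $G(c)\le m^{d+2}n=m^{c+d+2}$ for large $h$. The box $[0,n)^d$ carries $m^{cd}$ coefficients. Lemma 6 gives $\kappa(\mathbb F_p[x_1,\dots,x_d])\ge cd/(c+d+2)$, and $c$ was arbitrary. ∎
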